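# The Lifetime of Connected Time-Bounded Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The programs of one length that print a string within a deadline induce a subgraph of the Boolean cube, called a fiber. Myrisiotis (arXiv, 2026) showed that on every adjunction-universal machine most strings have a disconnected fiber, and asked whether infinitely many strings can keep all their fibers connected forever. We determine how long connectivity can last. Suppose that the machine simulates $T$ steps in $T^a$ steps, where $a>1$, up to a factor polynomial in the program length, and fix $\varepsilon>0$. With finitely many exceptions, a string printed within $t\ge2$ steps by a program of length at most $k$ has a disconnected fiber by deadline $t^{a^{(1+\varepsilon)k/\log k}}$. The answer to the question is therefore no. The bound is optimal, including the constant in the top exponent. For every $a>1$ and $\varepsilon>0$ we construct such a machine on which infinitely many strings, of length doubly exponential in their $k$, keep the fibers of all lengths connected up to deadline $t^{a^{(1-\varepsilon)k/\log k}}$. A variant shows that the exceptional fraction $O(1/m)$ in the earlier fragmentation theorem for $m$-bit strings cannot be replaced by $o(1/m)$.

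## 1. Introduction

A universal machine has many programs for each string, and more of them halt as the deadline grows. Myrisiotis [Myr26] studies their arrangement through the *fiber* $\mathcal F_V(x,N,t)$. Its vertices are the $N$-bit programs on which the machine $V$ prints the target $x$ within $t$ steps, and its edges are one-bit flips. The machine is *adjunction-universal*: it runs any source machine, with polynomial overhead, when a code of that source is placed before an unchanged input. Throughout, an empty fiber counts as connected.

That paper proves that at some length $m+O(1)$, all but an $O(1/m)$ fraction of the $m$-bit targets have disconnected fibers at every deadline beyond a polynomial. It also considers the set $G(V)$ of targets whose fibers are connected at all lengths and deadlines. It shows that $G(V)$ can be any finite set, has no infinite computably enumerable subset, and has intrinsic density zero. Its Open Problem 2 asks whether $G(V)$ can be infinite.

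Both results leave open how well a machine can protect a few chosen targets. Connectivity is not monotone in the deadline, so protection is a continuing task. A source can watch the machine connect a fiber and then supply new descriptions, which the machine must run. We measure the outcome by the *lifetime* $\operatorname{life}_V(x)$, the first deadline at which some fiber of $x$ is disconnected.

In short, a target of complexity $k$ can be protected for $(1+o(1))k/\log k$ rounds of this exchange, and no longer. Each round costs about $\log k$ bits of complexity and gains one application of the simulation overhead.

### 1.1. Our Results

We say that $V$ has *overhead exponent* $a$ if it simulates $T$ steps of each fixed source in $(T+1)^a$ steps, up to a factor polynomial in the input length. Every adjunction-universal machine has such an exponent. Write $\mathsf K^t_V(x)$ for the least length of a program that prints $x$ within $t$ steps. Logarithms are binary.

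*Lifetimes.* The first result applies to every machine and to all but finitely many targets.

**Theorem 1.1** (Informal; Theorem 3.1 and Corollary 3.2). *Let $V$ be adjunction-universal with overhead exponent $a>1$, and let $\varepsilon>0$. For all but finitely many $x$, if $\mathsf K^t_V(x)\le k$ and $t\ge2$, then*
$$\operatorname{life}_V(x)\le t^{\,a^{(1+\varepsilon)k/\log k}}.$$
*In particular, $G(V)$ is finite.*

Our main construction shows that this doubly exponential bound has the right form and the right constant.

**Theorem 1.2** (Informal; Theorem 5.3). *For every $a>1$ and $\varepsilon>0$ there is an adjunction-universal machine $V$ with overhead exponent $a$ such that infinitely many targets $x$ satisfy*
$$\mathsf K^t_V(x)\le k\qquad\text{and}\qquad \operatorname{life}_V(x)> t^{\,a^{(1-\varepsilon)k/\log k}}$$
*for some $k=\Theta(\log\log|x|)$ and a fixed power $t$ of $|x|$.*

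Thus the question about $G(V)$ has a negative answer as posed. It has a positive answer, with one machine for all polynomials, if deadlines are restricted to be polynomial in the target length.

*The exceptional fraction.* The same rounds govern how many $m$-bit targets can stay connected during a window of deadlines.

**Theorem 1.3** (Informal; Theorems 3.3 and 5.4). *Fix $1<b<a<b'$ and $\varepsilon>0$. Consider program length $2m+3$, or $m+c_0$ for a large constant $c_0$, and integers $0\le j\le(1-\varepsilon)m/\log m$.*

1. *For every adjunction-universal machine with overhead exponent $a$ there is a constant $C$ such that, for large $m$ and every $t\ge2^{Cm}$, at most a fraction $(C/m)^{j+1}$ of the $m$-bit targets stay connected throughout $[t,t^{(b')^j}]$.*
2. *For some such machine, infinitely many $m$, and a deadline $t$ doubly exponential in $m$, at least a fraction $(1/(4m))^{j+1}$ stay connected throughout $[t,t^{b^j}]$.*

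The second part holds at all lengths up to $2^m$ simultaneously. Its case $j=0$ shows that the fraction $O(1/m)$ in [Myr26, Theorem 4.1] is optimal.

### 1.2. Our Techniques

*Connectivity compresses.* As in [Myr26], a source gives a target two antipodal descriptions. If they have length about $k$, any path between them supplies about $k$ programs for the target. Few strings have that many programs, so the target's position in a list of such strings is a description about $\log k$ bits shorter. A single source gives these shorter descriptions antipodal pairs as well, and the argument repeats.

*Thinning a set of candidates.* The constructed machine begins with $2^k$ candidate targets and releases their descriptions in widely spaced rounds. Before each round it inspects the new descriptions and keeps about a $1/k$ fraction of the candidates. It then releases the descriptions together with paths that connect those of the remaining candidates.

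*Routing with constant slack.* Counting alone does not provide these paths. Descriptions of the remaining candidates may fill whole regions of the cube, the code allows only a constant number of spare copies of the cube, and old paths cannot be moved. We first join descriptions of the same target that lie on a common sphere of radius three. After thinning, only an $O(1/k)$ share of the connections at each sphere must travel farther, and almost all of those need only $O(k)$ steps. This gives a fractional routing with constant congestion, which a potential function turns into disjoint paths online.

### 1.3. Other Related Work

*Fibers.* The closest work is [Myr26], and we know of no other bounds for these graphs. From it we take antipodal descriptions, the device of giving a source its code length in unary, a parity gadget on two header bits, and Facts 2.3–2.5 below. The coloring in Fact 2.4 builds on the coupon colorings of Chen, Kim, Tait and Verstraete [CKTV15]. It handles only as many targets as a constant times the program length. Our construction must also handle lengths logarithmic in the number of candidates.

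*Description length.* That many descriptions yield a shorter one is a standard principle of algorithmic information theory [LV19]. The decrease of time-bounded complexity with the deadline is studied as computational depth [AFMV06]. In those terms, the proof of Theorem 1.1 shows that a target with a long lifetime is deep.

*Routing.* Routing through a random intermediate vertex is due to Valiant and Brebner [VB81]. Shifting a path by a random coordinate to avoid obstacles follows the offset routing of Håstad, Leighton and Newman [HLN89]. Our potential is a pessimistic estimator in the sense of Raghavan [Rag88]. The routing statements we need are proved in full.

### 1.4. Discussion

Theorem 1.2 shows optimality over the class of machines with a given overhead exponent. An individual machine may have much shorter lifetimes.

The targets in that theorem are padded with zeros. Printing one takes so long that the machine has time to inspect all relevant programs first. The targets in Theorem 1.3 are unpadded, and their window starts late for the same reason. Neither construction connects a constant multiple of a $1/m$ fraction of the $m$-bit targets at polynomial deadlines.

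### 1.5. Open Problems

In terms of target length $m$, our results place the largest possible lifetime between $m^{\omega(1)}$ and $2^{2^{O(m/\log m)}}$.

**Open Problem 1.** Is there an adjunction-universal machine on which infinitely many targets $x$ have lifetime at least $2^{|x|}$?

### AI Disclosure

This paper, including its proofs, was written by Claude, an AI system.

### 1.6. Paper Organization

Section 2 fixes the model and states the cited facts. Section 3 proves the bounds for every machine. Section 4 proves the routing and thinning lemmas. Section 5 constructs the matching machines.

## 2. Preliminaries

### 2.1. Machines, Fibers, and Lifetimes

Write $Q_n$ for the Boolean cube on $\{0,1\}^n$ and $e_j$ for its $j$-th unit vector. Addition of vertices is coordinatewise modulo two. A *geodesic* is a shortest path, possibly of length zero. For a string $u$, let $\overline u$ be its complement and $\operatorname{val}(u)$ its binary value.

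We use the model of [Myr26, Section 2]. Machines are deterministic multitape Turing machines, and deadlines count their own transitions. A machine may print a string, halt with the non-string result $\bot$, or diverge. Printing $x$ takes at least $|x|$ steps.

**Definition 2.1** (Adjunction and overhead). A machine $V$ is *adjunction-universal* if there are a polynomial $q$ and a polynomial-time computable map $M\mapsto\langle M\rangle_V$ with the following property. If $M(z)$ halts in $T$ steps, then $V(\langle M\rangle_Vz)$ halts with the same result within $q(T,|z|,|\langle M\rangle_V|)$ steps, and otherwise it diverges.

A real $a>1$ is an *overhead exponent* of $V$ if for each $M$ there is a constant $c$ such that, whenever $M(z)$ prints a string in $T$ steps, $V(\langle M\rangle_Vz)$ does so within $(T+1)^a(|z|+2)^c$ steps.

The number $\max\{2,\deg q\}$ is always an overhead exponent. The *reference conditions* of [Myr26] also require an interpretation property for auxiliary inputs. We obtain it from Fact 2.5 and otherwise use the empty auxiliary input.

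**Definition 2.2** (Lifetime). The fiber $\mathcal F_V(x,N,t)$ is the subgraph of $Q_N$ induced by the programs on which $V$ prints $x$ within $t$ steps. Put
$$\operatorname{life}_V(x)=\min\{t:\mathcal F_V(x,N,t)\text{ is disconnected for some }N\},$$
with $\min\emptyset=\infty$. Then $G(V)=\{x:\operatorname{life}_V(x)=\infty\}$.

### 2.2. Cited Facts

**Fact 2.3** (Separated terminals; [Myr26, Lemma 4.7]). *A connected subgraph of a cube that contains $r\ge2$ vertices at pairwise distance at least $D$ has at least $rD/2$ vertices.*

**Fact 2.4** (Connected coloring; [Myr26, Lemma 5.1]). *For $n\ge3$, let $K(n)$ be the largest power of two with $2K(n)-1\le n$. There is a polynomial-time computable map $D_n:\{0,1\}^n\to\{0,\dots,K(n)-1\}$ whose color classes are connected and for which each vertex has a neighbor of each color.*

**Fact 2.5** (Interpretation completion; [Myr26, Lemma 3.25]). *An adjunction-universal machine without auxiliary input can be extended to one satisfying the reference conditions, with the same codes and the same fibers at all deadlines.*

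**Fact 2.6** (A fast base machine). *There is an adjunction-universal machine $A$, without auxiliary input, for which every real number greater than one is an overhead exponent.*

*Proof.* The Hennie–Stearns simulation runs $T$ steps of $M$ in time $O_M(T\log T)$ [HS66; AB09, Theorem 1.9]. Given a self-delimiting code of $M$ followed by $z$, let $A$ run this simulation in parallel with one that is uniformly polynomial in the code length [Myr26, Fact 3.4]. It returns the first result obtained. ∎

## 3. Fragmentation of Every Long Target

The sources in this section contain a copy of the fixed machine $V$. Such a source can run all programs of length at most $N$ for $s$ steps, and compare their outputs, in time $2^{O(N)}s$.

### 3.1. An Upper Bound on the Lifetime

**Theorem 3.1** (Bounded lifetimes; previewed in Theorem 1.1). *Let $V$ be adjunction-universal with overhead exponent $a>1$, and let $\varepsilon>0$. For all but finitely many $x$, the following holds. If $t\ge2$ and $\mathsf K_V^t(x)\le k$, then $\mathcal F_V(x,N,t')$ is disconnected for some*
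$$N\le k+O_V(1),\qquad t'\le t^{\,a^{(1+\varepsilon)k/\log k}}.$$

*Proof.* *The lists.* For $N\ge1$ put $\varphi(N)=N-\lfloor\log N\rfloor+3$. The difference $\varphi(N+1)-\varphi(N)$ is zero if $N+1$ is a power of two, and one otherwise. Hence $\varphi$ takes each value at most twice. Also $N\le2\varphi(N)$.

For $n\ge2$ and $s\ge1$, let $E_n(s)$ consist of the strings $x$ such that

- $\mathsf K^s_V(x)\le n-2$, or
- $\mathcal F_V(x,N,s)$ has at least $N/2$ vertices for some $N$ with $\varphi(N)=n$.

Fewer than $2^{n-1}$ strings satisfy the first condition. Fibers of distinct targets are disjoint, so each $N$ in the second contributes at most $2^{N+1}/N\le2^{n-2}$ strings. The sets $E_n(s)$ grow with $s$. Their union $E_n$ therefore has at most $2^n$ elements.

*One source for all lists.* On input $0u$ or $1\overline u$, with $|u|=n\ge2$, the source $F$ computes $E_n(1),E_n(2),E_n(4),\dots$. After each set it appends the new elements to a list in a fixed order. It prints entry number $\operatorname{val}(u)$, counting from zero, once that entry exists. On shorter inputs it returns $\bot$. Let $d=|\langle F\rangle_V|$.

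If $x\in E_n(s)$, then for some $u$ the source prints $x$ on both $0u$ and $1\overline u$ within $2^{O(n)}s$ steps. So there is a constant $c$ such that $V$ prints $x$ within $2^{cn}s^a$ steps on two programs of length $N=n+d+1$ at distance $n+1$.

Suppose that $n>n_*:=2^{d+6}$ and that $\mathcal F_V(x,N,s')$ is connected for some $s'\ge\lfloor2^{cn}s^a\rfloor$. This fiber then has at least $n+2\ge N/2$ vertices. Thus
$$x\in E_{n'}(s'),\qquad\text{where } n'=\varphi(N)\le n-\log n+d+5<n.\tag{3.1}$$

*Iteration.* Exclude the finitely many targets in $\bigcup_{n\le n_*}E_n$. For any other $x$ with $\mathsf K^t_V(x)\le k$, put
$$n_0=k+2,\qquad s_0=t,\qquad s_{j+1}=\lfloor2^{c(k+2)}s_j^a\rfloor.$$
Then $x\in E_{n_0}(s_0)$. Whenever $x\in E_{n_j}(s_j)$ we have $n_j>n_*$, and we inspect $\mathcal F_V(x,n_j+d+1,s_{j+1})$. If it is connected, (3.1) gives $n_{j+1}<n_j$ with $x\in E_{n_{j+1}}(s_{j+1})$. The process must therefore reach a disconnected fiber.

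While $n_j\ge k/\log^2k$, each step decreases $n_j$ by at least $\log k-2\log\log k-d-5$. Each later step decreases it by at least one. The number $R$ of inspected fibers is thus at most $(1+o(1))k/\log k$. The recurrence gives
$$\log s_R\le a^R\Bigl(\log t+\frac{c(k+2)}{a-1}\Bigr)\le a^{R+O(\log k)}\log t.$$
This proves the bound for large $k$. Only finitely many targets have a program of bounded length, and we exclude those too. ∎

**Corollary 3.2** (Globally connected targets; previewed in Theorem 1.1). *Under the same hypotheses, for all large $m$, every $m$-bit target has lifetime at most $2^{a^{(1+\varepsilon)m/\log m}}$. The sets $G(V)$, for adjunction-universal $V$, are exactly the finite sets of strings.*

*Proof.* The source that copies its input gives $\mathsf K^t_V(x)\le m+O(1)$ with $t$ polynomial in $m$. Apply Theorem 3.1 with $\varepsilon/2$. Hence $G(V)$ is finite. Conversely, every finite set equals some $G(V)$ by [Myr26, Theorem 6.3]. ∎

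### 3.2. Windows at One Program Length

At a fixed length, the source can respond to a connected fiber with more descriptions instead of shorter ones.

**Theorem 3.3** (Few targets survive a window; previewed in Theorem 1.3). *Let $V$ be adjunction-universal with overhead exponent $a>1$, and let $b>a$ and $\varepsilon>0$. Let $N=2m+3$, or $N=m+c_0$ for a sufficiently large constant $c_0$. There is a constant $C$ such that, for all large $m$, all $t\ge2^{Cm}$ and all integers $0\le j\le(1-\varepsilon)m/\log m$, at most a fraction $(C/m)^{j+1}$ of the $m$-bit targets $x$ have $\mathcal F_V(x,N,s)$ connected at every deadline $s\in[t,t^{b^j}]$.*

*Proof.* We may assume that $\varepsilon$ is rational. By the entropy bound for binomial sums, there is a rational $\gamma>0$ such that a ball of radius $\gamma n$ in $Q_n$ has at most $2^{\varepsilon n/10}$ vertices.

*Reserving separated descriptions.* On input $1^g0w$, the source puts $n=|w|$, $h=2g+1$ and $N=n+h$. For $s=1,2,4,\dots$ it lists the new pairs $(x,i)$ such that
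$$h+3\le i\le N-\varepsilon n/10$$
and $\mathcal F_V(x,N,s)$ has at least $2^i$ vertices. For each pair it greedily reserves $2^{i-h-2}$ unreserved $n$-bit words at pairwise distance greater than $\gamma n$. It prints $x$ when $w$ is reserved for a pair $(x,i)$.

The greedy choice never fails. The powers $2^i$ listed for one target sum to at most twice its number of $N$-bit programs. So at most $2^{N-h-1}=2^{n-1}$ words are ever reserved. The balls around the words already chosen for the current pair exclude at most $2^{n-2}$ more.

Take $g$ to be the length of the code of this source, so that its programs on $V$ have length $N$. For the lengths in the theorem, $m\le n\le3m$. Suppose the fiber of $x$ at deadline $s$ has $W$ vertices, where $2^{h+3}\le W\le2^{N-\varepsilon n/10}$. The source treats the pair $(x,\lfloor\log W\rfloor)$ within $2^{O(N)}s$ steps. By deadline $2^{cN}s^a$, for a constant $c$, the fiber therefore contains at least $\max\{2,W/2^{h+3}\}$ vertices at pairwise distance greater than $\gamma n$.

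If the fiber is connected at that deadline or a later one, Fact 2.3 shows that it then has at least $Wm/C_1$ vertices, for a constant $C_1\ge1$.

*The initial count.* By a deadline polynomial in $m$, each $m$-bit target has at least $\max\{2^{h+3},2^{N-m}/C_0\}$ programs of length $N$, for a constant $C_0\ge1$. Two further sources show this.

- For $N=m+c_0$, use the source that maps $1^g0y$ to $y$ without its first $h+3$ bits. Choose $g$ to reach length $N$, and take $C_0=2^{c_0}$.
- For $N=2m+3$, use the source that maps $1^g0y$ to the first $(|y|+2g-2)/2$ bits of $y$. Taking $g$ to be its code length gives $2^{m+2-2g}$ programs per target.

*Counting survivors.* Put $t_0=t$ and $t_{i+1}=\lceil2^{cN}t_i^a\rceil$. If $C$ is large, then $t_0$ is late enough for the first growth step, and $t_{i+1}\le t_i^b$. So $t_0,\dots,t_j$ lie in the window. A target connected at all of them ends with at least
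$$W_*=\frac{2^{N-m}}{C_0}\Bigl(\frac m{C_1}\Bigr)^{j+1}$$
programs. The upper restriction on $W$ is harmless, because $W_*\le m2^{N-\varepsilon m}\le2^{N-\varepsilon n/10}$ for large $m$. At most $2^N/W_*$ targets have that many programs, and $C\ge C_0C_1$ gives the claim. ∎

## 4. Connecting Groups Online

This section is combinatorial. Fix the constants $\Gamma=2^{18\cdot84}$ and $\Lambda=1600\,\Gamma$, which we have not tried to optimize.

**Definition 4.1** (The layered cube). The *layered cube* of dimension $n$ has a *base vertex* $p$ for each $p\in\{0,1\}^n$. It also has a *helper* $(i,q)$ for each layer $1\le i\le\Lambda$ and each $q\in\{0,1\}^n$. Whenever $p$ and $q$ are adjacent in $Q_n$, the helper $(i,q)$ is adjacent to $(i,p)$ and to the base vertex $p$.

A *route* between base vertices $p,p'$ is a walk within one layer from a neighbor of $p$ to a neighbor of $p'$.

### 4.1. From Fractional Routing to Disjoint Routes

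**Lemma 4.2** (Online disjoint routes). *Let $n\ge\log\Lambda$, and let $\mu_1,\mu_2,\dots$ be finitely many distributions on walks in $Q_n$. Suppose that each walk consists of at most four geodesics. Let $\nu_r(y)$ be the expected number of visits to $y$ under $\mu_r$, and suppose that $\sum_r\nu_r(y)\le100$ for every $y$.*

*Then one can choose for each $r$, using only $\mu_1,\dots,\mu_r$, a route between the endpoints of some walk in the support of $\mu_r$, so that distinct routes share no helper.*

*Proof.* Call a helper *occupied* if it lies on a route already chosen. For a helper $z$, let $X_z$ count its occupied neighbors. We maintain
$$X_z\le n/6\qquad\text{for every helper }z.\tag{4.1}$$

*A random route.* Sample a walk $y_0,\dots,y_l$ from $\mu_r$ and, independently, a uniform layer. Work in that layer. Choose $j_0$ uniformly among the coordinates $j$ for which $y_0+e_j$ is unoccupied, and start there. For $s=1,\dots,l$, choose $j_s$ uniformly among the coordinates $j$ for which
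$$y_{s-1}+e_{j_{s-1}}+e_j,\qquad y_{s-1}+e_j,\qquad y_s+e_j$$
are all unoccupied, and append these three helpers. The result is a route between $y_0$ and $y_l$ that avoids all earlier routes.

By (4.1), each of the three conditions excludes at most $n/6$ coordinates. Given all previous choices, $j_s$ therefore takes any one value with probability at most $2/n$.

*Its effect on a neighborhood.* Let $Y_z$ count the visits of the route to neighbors of $z$. Assign to position $s$ the helpers $y_s+e_{j_s}$, $y_s+e_{j_s}+e_{j_{s+1}}$ and $y_s+e_{j_{s+1}}$, the last two only if $s<l$.

For $z=(i,q)$, such a helper can be adjacent to $z$ only if $y_s$ is within distance three of $q$. A geodesic has at most seven vertices in a ball of radius three. Hence $Y_z\le3\cdot4\cdot7=84$.

Let $\Pi$ be the transition matrix of the simple random walk on $Q_n$. For independent uniform $j,j'$, the vertices $y+e_j$ and $y+e_j+e_{j'}$ are adjacent to $q$ with probabilities $n\Pi^2(y,q)$ and $n\Pi^3(y,q)$. Our choices increase these probabilities by factors of at most two and four. Therefore
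$$m_{r,z}:=\mathbb E\,Y_z\le\frac{4n}{\Lambda}\sum_y\nu_r(y)\bigl(\Pi^2(y,q)+\Pi^3(y,q)\bigr).$$
Since $\Pi$ is doubly stochastic,
$$\sum_{r'\le r}m_{r',z}\le\frac{800n}{\Lambda}=\frac n{2\Gamma}.\tag{4.2}$$

*The deterministic choice.* After $r$ routes define
$$\Phi_r=\sum_z\frac{2^{18X_z}}{\prod_{r'\le r}(1+\Gamma m_{r',z})},$$
so that $\Phi_0=\Lambda2^n$. The new route increases $X_z$ by at most $Y_z$. As $Y_z$ is an integer between $0$ and $84$, we have $2^{18Y_z}\le1+\Gamma Y_z$. Thus $\mathbb E\,\Phi_r\le\Phi_{r-1}$.

Choose the first outcome of positive probability with $\Phi_r\le\Phi_{r-1}$. By (4.2), every helper then satisfies
$$2^{18X_z}\le\Lambda2^n\exp(n/2)\le2^{3n},$$
which restores (4.1). ∎

### 4.2. Groups That Are Sparse on Every Sphere

A *group* is a nonempty set of base vertices. It *sees* a word $w$ if one of its elements is at Hamming distance exactly three from $w$. The next lemma allows the groups to fill the cube, provided that few different groups see any one word.

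**Lemma 4.3** (Connecting groups). *Let $n\ge\log\Lambda$, $k\ge1$ and $\sigma=\binom n3$. Suppose that a sequence of groups satisfies the following conditions.*

1. *Each base vertex belongs to at most two groups.*
2. *Each word is seen by at most $5\sigma/k$ groups.*
3. *There are at most $2^{3k}/n$ groups.*

*Then one can assign pairwise disjoint sets of helpers to the groups so that each group, together with its helpers, induces a connected subgraph. The set assigned to a group does not depend on later groups. The assignments are computable in total time $2^{O(n\log n)}$.*

*Proof.* Put $D=\min\{n,3k\}$. A *block* is a subcube obtained by fixing the last $n-D$ coordinates.

*Tickets and partners.* Fix a group and order it lexicographically. A *ticket* is a pair $(p,w)$, where the *owner* $p$ lies in the group and the *site* $w$ is at distance three from $p$. Order the tickets by owner and then by site. Each owner has $\sigma$ consecutive tickets. Assign partners within the group by three rules.

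- **Rule 1.** If an earlier ticket has the same site, the partner is the latest such ticket. Call the remaining tickets *primary*. There is one for each word that the group sees.
- **Rule 2.** For each block, list in order the primary tickets with sites in it. A ticket beyond position $\sigma$ has as partner the ticket $\sigma$ places earlier. Call the remaining primary tickets *leading*. There are at most $\sigma$ per block.
- **Rule 3.** List all leading tickets in order. A ticket beyond position $\sigma$ has as partner the ticket $\sigma$ places earlier.

A partner always has a strictly earlier owner. In Rule 1 this holds because one owner's tickets have distinct sites. In the other rules it holds because no owner has $\sigma+1$ tickets.

The tickets of the first owner are primary and leading, and they occupy the first $\sigma$ positions in Rule 3. Thus every ticket of every other owner has a partner. Under each rule, a ticket is the partner of at most one ticket.

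*The distributions.* For an owner $p$ other than the first, choose a uniform ticket $(p,w)$, and let $(p',w')$ be its partner. Walk from $p$ to $w$, then to $w'$, and then to $p'$. The two outer segments flip their three coordinates in uniformly random order.

Under Rule 1 the middle segment is empty. Under Rule 2 choose a uniform word $u$ in the common block, and under Rule 3 choose it in the whole cube. From each of $w,w'$, walk to $u$ by correcting the coordinates from left to right. Join these two half-segments at $u$. The complete walk consists of at most four geodesics.

*Congestion.* Fix a word $y$. We bound its expected number of visits, summed over all owners in all groups. Each ticket has weight $1/\sigma$.

Consider a walk that flips three distinct random coordinates. If one such walk starts at every vertex of the cube, each of its four positions contributes one expected visit to $y$ in total. A vertex is an owner at most twice. A ticket is used at most four times, once for its owner and three times as a partner. The outer segments therefore contribute at most $4\cdot2\cdot4=32$.

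Every middle half-segment starts at the site of a primary ticket, and each such ticket is used at most three times. After coordinates $1,\dots,s$ have been corrected, the position is uniform among the $2^s$ words that agree with the site beyond coordinate $s$. Under Rule 2 only $s\le D$ occurs.

By condition 2, the primary tickets at one site have total weight at most $5/k$. Each $s\le D$ thus contributes at most $15/k$. Together these values contribute at most $(3k+1)\cdot15/k\le60$.

If $s>D$, then $D=3k$ and only leading tickets are involved. By condition 3, their total weight in one block is at most $2^D/n$. The sites that can reach $y$ at this position fill $2^{s-D}$ blocks. The contribution is at most
$$3\cdot2^{-s}\cdot2^{s-D}\cdot2^D/n=3/n,$$
so all $s>D$ contribute at most $3$.

The total is at most $95$. Apply Lemma 4.2 to these distributions, group by group. Each owner other than the first is joined to an earlier owner, so each group with its routes is connected.

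*Running time.* There are at most $2^{n+1}$ distributions. Each random route has $2^{O(n\log n)}$ outcomes, whose probabilities are rationals of polynomial bit length. All the expectations and potentials can therefore be computed exactly in time $2^{O(n\log n)}$. ∎

Random thinning will supply condition 2 in many dimensions at once.

**Lemma 4.4** (Thinning). *Let $k\ge1$, and let $S$ be a finite set of at least $16k$ colors. For finitely many dimensions $n\ge10$, let some vertices of $Q_n$ each have a color from $S$. Write $r_n(w)$ for the number of colored vertices at distance three from $w$. There is a set $S'\subseteq S$ with $|S'|\ge|S|/(2k)$ such that, for all these $n$ and $w$, at most $2r_n(w)/k+n$ colors of $S'$ occur at distance three from $w$.*

*Proof.* Keep each color independently with probability $1/k$. By Chebyshev's inequality, the size bound fails with probability at most $4k/|S|\le1/4$.

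The number $Z$ of kept colors at distance three from $w$ is a sum of at most $r_n(w)$ independent indicators. Hence $\mathbb E\exp(Z)\le\exp(2r_n(w)/k)$, and $Z>2r_n(w)/k+n$ has probability at most $\exp(-n)$. Finally, $\sum_{n\ge10}2^n\exp(-n)<1/4$. ∎

## 5. Machines with Long Lifetimes

Fix $a>1$ and rationals $\varepsilon\in(0,1)$, $b\in(1,a)$ and $\eta>0$ such that
$$1+\eta<b,\qquad(1+\eta)b<a.$$
Let $A$ be the machine of Fact 2.6. We call its programs *bodies*.

The *scales* are $k_1,k_2,\dots$, where $k_1$ is a sufficiently large power of two and $k_{i+1}=4^{k_i}$. At scale $k$ put
$$\ell=\Bigl\lceil\frac{\varepsilon k}4\Bigr\rceil,\qquad L=2^{k+2}-1,\qquad J=\Bigl\lfloor\Bigl(1-\frac\varepsilon2\Bigr)\frac k{\log k}\Bigr\rfloor,\qquad T_j=2^{\lceil4^kb^j\rceil}\quad(0\le j\le J).$$
For large $k_1$ we have $\ell\ge\log\Lambda$, and the intervals $[\ell,L)$ of different scales are disjoint.

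Each $u\in\{0,1\}^k$ names a *candidate* of scale $k$. In the *padded variant* this candidate is $u0^{T_0}$, and in the *plain variant* it is $u$. Suppose that $A(p)$ prints a candidate of scale $k$ in $T\le T_J$ steps. The *round* of $p$ is the least $j\ge1$ with $T\le T_j$. In the padded variant $T>T_0$, because the output has more than $T_0$ bits.

### 5.1. The Schedule at One Scale

Let $S_0$ be the set of candidates of scale $k$. Stage $j$, for $j=1,\dots,J$, has three steps.

1. Remove from $S_{j-1}$ every string that $A$ prints within $T_j$ steps on a body shorter than $\ell$.
2. Use the remaining strings as colors. In each dimension $n\in[\ell,L)$, color each body of round $j$ by its output, if that output is one of the colors. Let $S_j$ be the first subset satisfying Lemma 4.4.
3. For each $n\in[\ell,L)$ and each $x\in S_j$ having bodies of length $n$ in round $j$, form a group from those bodies. If $x$ has bodies of length $n$ in earlier rounds, add one from the latest such round. Give this group to the algorithm of Lemma 4.3 for dimension $n$, and assign its helpers to $x$.

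The schedule refers only to $A$, so it can be used to define a new machine without circularity.

**Lemma 5.1** (The schedule is feasible). *For large $k_1$, all stages are well defined and $|S_j|\ge2^k/(4k)^j$. Stages $1,\dots,j$ are computable in time $T_j^{1+o(1)}$ as $k\to\infty$, uniformly in $j$.*

*Proof.* For large $k$,
$$2^k/(4k)^J\ge2^{\varepsilon k/2-2k/\log k}\ge2^{\ell+1}\ge32k.$$
Step 1 removes fewer than $2^\ell$ strings. By induction it leaves at least half of $S_{j-1}$, and at least $16k$ strings. Lemma 4.4 then gives $|S_j|\ge|S_{j-1}|/(4k)$.

We check the conditions of Lemma 4.3 in a dimension $n\in[\ell,L)$. A body can belong only to the group of its own round and to the next group of the same target. This is condition 1.

Fix a word $w$. Each body has one round, so the quantities $r_n(w)$ of the different stages sum to at most $\sigma$. At most $2\sigma/k+Jn$ groups therefore see $w$ through a body of their own round. If a group sees $w$ through its added body, the preceding group of the same target is among those just counted. So at most $4\sigma/k+2Jn$ groups see $w$. For large $k$,
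$$\frac\sigma k\ge\frac{n^3}{7k}\ge\frac{\varepsilon^2kn}{112}\ge2Jn,$$
which gives condition 2. There are at most $J2^k$ groups and $n<2^{k+2}$, which gives condition 3.

Running all bodies shorter than $L$ for $T_j$ steps and recognizing the candidates costs $2^{O(L)}T_j$. From then on, candidates are represented by their $k$-bit names. Exhaustive search for the subsets costs $2^{O(L)}$, and routing costs $2^{O(L\log L)}$. The total is $2^{O(k2^k)}T_j$. This is $T_j^{1+o(1)}$ because $T_j\ge2^{4^k}$. ∎

### 5.2. Releasing Each Round at One Deadline

Add a layer $0$ to the layered cube, with the same adjacency rules as the other layers. It will carry the coloring of Fact 2.4.

*Programs.* A program of $V$ consists of $\Lambda+1$ pairs of header bits, indexed by the layers, followed by a word $q$ of length $n$. Programs shorter than the header, or with two nonzero pairs, return $\bot$. With the zero header, the program *represents* the base vertex $q$. If pair $i$ is the only nonzero pair, it represents the following vertex.

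| Pair $i$ | $q$ has even weight | $q$ has odd weight |
|---|---|---|
| $01$ | base vertex $q$ | helper $(i,q)$ |
| $10$ | helper $(i,q)$ | base vertex $q$ |
| $11$ | helper $(i,q)$ | helper $(i,q)$ |

This is the parity gadget of [Myr26, Theorem 5.2], repeated for each layer. The representatives of one vertex are connected by header flips. Adjacent helpers have adjacent representatives with pair $11$. A base vertex $p$ and an adjacent helper have adjacent representatives with pair $01$ if $p$ has even weight, and with pair $10$ otherwise. Hence the representatives of a connected set of vertices form a connected set of programs.

*The clock.* From its first transition, $V$ runs a binary counter on separate tapes, independently of the input. The counter *ticks* when it reaches a power of two. If $\theta_r$ is the time at which it reaches $2^r$, then $2^r\le\theta_r=O(2^r)$.

For large $r$, a routine that has written its output and computed $r$ in unary by time $2^{r-2}$ can halt at exactly $\theta_r$. Between ticks it compares $r$ with a unary record of the ticks, and after the tick for $2^{r-1}$ it halts on the next one.

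At scale $k$, define the release time of round $j$ by
$$R(n,j)=\theta_r,\qquad r=\max\bigl\{\lceil(1+\eta)\log T_j\rceil,\ c\lceil\log(n+2)\rceil\bigr\},$$
where $c$ is a large integer constant. It is nondecreasing in $j$, and $R(n,j)>T_j$.

*Outputs.* Each program runs the routine of the vertex it represents.

- A base vertex $p$ simulates $A(p)$ and counts its steps $T$. If the output is a candidate and $T_0<T\le T_J$ at its scale, it halts with that output at time $R(n,j)$, where $j$ is the round of $p$. Any other result is returned without waiting, and divergence is preserved.
- A helper $(i,q)$ with $i\ge1$ finds the scale with $n\in[\ell,L)$, if there is one, and runs its stages in order. If it is assigned to $x$ in stage $j$, it stops the schedule and halts with output $x$ at time $R(n,j)$. Otherwise it returns $\bot$.
- A helper $(0,q)$ tests whether $n\ge3$ and $D_n(q)=2^k+\operatorname{val}(u)$ for a scale $k$ and some $u\in\{0,1\}^k$. If so, it halts with the candidate named $u$ at time $R(n,1)$. Otherwise it returns $\bot$.

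By Lemma 5.1, the work before a release at time $R(n,j)$ takes $T_j^{1+o(1)}+(n+2)^{O(1)}$ steps. For large $c$ and $k_1$ this is at most $2^{r-2}$, so every release time can be met. Finally, apply Fact 2.5.

**Proposition 5.2** (Remaining candidates stay connected). *In either variant, $V$ satisfies the reference conditions and has overhead exponent $a$. Let $k$ be a scale, let $1\le j\le J$ and $x\in S_j$, and let $t\le T_{\min\{j+1,J\}}$.*

1. *In the padded variant, $\mathcal F_V(x,N,t)$ is connected for every $N$.*
2. *In the plain variant, it is connected if $N\le2^k$ and $t\ge\lfloor T_0^{b^2}\rfloor$.*

*Proof.* *Adjunction.* Use the codes $\langle M\rangle_V=0^{2\Lambda+2}\langle M\rangle_A$. Suppose that $A(p)$ halts in $T$ steps. If the base vertex $p$ waits for round $j$, then $T>T_{j-1}$, and so $T_j\le2T_{j-1}^b\le2T^b$. Whether or not it waits, it halts within
$$O\bigl((T+1)^{(1+\eta)b}+(n+2)^c\bigr)$$
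steps. Composing this bound with the simulation polynomial of $A$ proves adjunction-universality. Since $a/((1+\eta)b)>1$ is an overhead exponent of $A$, the machine $V$ has overhead exponent $a$.

*The vertices present.* Fix a dimension $n$. Let $j'$ be the largest round with $R(n,j')\le t$, or zero if there is none. The bound on $t$ gives $j'\le j$. In the plain variant, $n\le2^k$ gives $R(n,1)=O(T_0^{(1+\eta)b})$. This is at most $t$ for large $k$, because $1+\eta<b$, so there $j'\ge1$.

The base vertices that have printed $x$ by time $t$ are exactly the bodies of $x$ in rounds at most $j'$. Indeed, bodies taking more than $T_J$ steps have not finished. Bodies taking at most $T_0$ steps occur only in the plain variant, and they finish by $R(n,1)$. All other bodies halt at their release times.

For each vertex printing $x$, therefore, either all or none of its representatives have halted. It suffices to prove connectivity in the layered cube.

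*Three ranges of lengths.* The integers $2^k,\dots,2^{k+1}-1$ are all colors of $D_n$ if $n\ge L$, and none of them is a color if $n<L$.

If $n<\ell$, step 1 of the schedule shows that $x$ has no body in a round at most $j$. No helper prints $x$, so the fiber is empty.

If $\ell\le n<L$, then $x$ belongs to each of $S_1,\dots,S_{j'}$. The vertices present are exactly its groups from those stages and their helpers. Each group with its helpers is connected, and consecutive groups share a body. Their union is connected.

If $n\ge L$ and $j'=0$, the fiber is empty. If $n\ge L$ and $j'\ge1$, the helpers present form one whole color class in layer $0$. By Fact 2.4, this class is connected and every base vertex is adjacent to it. ∎

### 5.3. Optimal Lifetimes and Exceptional Fractions

The padded variant matches Theorem 3.1.

**Theorem 5.3** (Long lifetimes; previewed in Theorem 1.2). *For every $a>1$ and $\varepsilon>0$ there is a machine $V$, satisfying the reference conditions and having overhead exponent $a$, with the following property. For infinitely many targets $x$ there is an integer $\kappa=\frac12\log\log|x|+O(1)$ such that, with $t=|x|^{\lceil a\rceil+1}$,*
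$$\mathsf K^t_V(x)\le\kappa\qquad\text{and}\qquad\operatorname{life}_V(x)>t^{\,a^{(1-\varepsilon)\kappa/\log\kappa}}.$$

*Proof.* We may assume that $\varepsilon\in(0,1)$ is rational. Choose a rational $b$ with $a^{1-\varepsilon/4}\le b<a$, and use the padded variant. At each scale $k$, Lemma 5.1 supplies a target $x\in S_J$.

A fixed source maps $u$ to $u0^{2^{4^{|u|}}}$ in time linear in the output length. For large $k$ this gives $\mathsf K^t_V(x)\le\kappa$, where $\kappa$ is $k$ plus the length of the code of that source.

Since $|x|\le T_0^2$, Proposition 5.2 gives
$$\operatorname{life}_V(x)>T_J\ge T_0^{b^J}\ge t^{\,b^J/(2\lceil a\rceil+2)}.$$
Moreover,
$$\log_ab^J\ge(1-\varepsilon/4)J\ge(1-3\varepsilon/4)\frac k{\log k}-1.$$
For large $k$ this exceeds $(1-\varepsilon)\kappa/\log\kappa+\log_a(2\lceil a\rceil+2)$, as required. ∎

The plain variant gives the counterpart of Theorem 3.3.

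**Theorem 5.4** (Many targets survive a window; previewed in Theorem 1.3). *Let $1<b<a$ and $\varepsilon>0$. There is a machine $V$, satisfying the reference conditions and having overhead exponent $a$, such that for infinitely many $m$ some deadline $t=2^{\Theta(4^m)}$ has the following property. For every integer $0\le j\le(1-\varepsilon)m/\log m$, at least a fraction $(4m)^{-(j+1)}$ of the $m$-bit targets have connected fibers at all lengths $N\le2^m$ and all deadlines in $[t,t^{b^j}]$.*

*Proof.* Increasing $b$ and decreasing $\varepsilon$, we may take both rational, with $b<a$ and $\varepsilon<1$. Use the plain variant, let $m=k$ be a scale, and put $t=\lfloor T_0^{b^2}\rfloor$. For large $k$ we have $j+2\le J$ and $t^{b^j}\le T_{j+2}$. Proposition 5.2 therefore applies throughout the window to every target in $S_{j+1}$. Lemma 5.1 gives the size of this set. ∎

**Corollary 5.5** (The exceptional fraction is optimal). *There is a machine satisfying the reference conditions with the following property. For every polynomial $Q$ there are infinitely many $m$ such that, at each length $N\le2^m$, at most a fraction $1-1/(4m)$ of the $m$-bit targets have disconnected fibers at every deadline beyond $Q(m)$. In particular, the exceptional fraction $O_V(1/m)$ of [Myr26, Theorem 4.1] cannot be replaced by $o(1/m)$.*

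*Proof.* Take $j=0$ in Theorem 5.4. Its deadline $t$ exceeds $Q(m)$ for large $m$. ∎

## References

- [AB09] S. Arora and B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.
- [AFMV06] L. Antunes, L. Fortnow, D. van Melkebeek and N. V. Vinodchandran. Computational depth: concept and applications. *Theoretical Computer Science* 354, 2006.
- [CKTV15] B. Chen, J. H. Kim, M. Tait and J. Verstraete. On coupon colorings of graphs. *Discrete Applied Mathematics* 193, 2015.
- [HLN89] J. Håstad, T. Leighton and M. Newman. Fast computation using faulty hypercubes. *Proceedings of STOC*, 1989.
- [HS66] F. C. Hennie and R. E. Stearns. Two-tape simulation of multitape Turing machines. *Journal of the ACM* 13, 1966.
- [LV19] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications.* Fourth edition, Springer, 2019.
- [Myr26] D. Myrisiotis. Reconfiguration of time-bounded descriptions. arXiv:2611.09020, 2026.
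- [Rag88] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences* 37, 1988.
- [VB81] L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. *Proceedings of STOC*, 1981.
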